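# The Copycat Chain: Tracking a Slowly Drifting Teacher from a Known Past Is Computationally Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a chain of $y$ coupled students, each with its own examples, whose teacher changes slightly from one student to the next. The teacher's $N$ weights drift independently according to a known stationary law, and its past is known. For Markov drift this means that the initial teacher is known. We prove that, as $N\to\infty$, message passing predicts the next teacher's labels almost as well as exact Bayesian inference. Our bound on the excess loss vanishes with the size of one drift step, uniformly in the length of the chain, the number of examples per student and the drift law. The result covers every network with finitely many hidden units and labels, Gaussian inputs, and bounded or Gaussian weights. It also covers sparse models with finite alphabets and bounded arity. It holds however hard the corresponding static problem is. The proof uses a conservation law for information along the chain and needs no replica formula. For ferromagnetically coupled binary perceptrons, we show that students far from the ends need no knowledge of the past, and we compute their optimal learning curve in the slow-drift limit. That curve is continuous.

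---

Many planted inference problems have a *hard phase*, in which the data determine the signal but no known efficient algorithm finds it [1]. In the binary perceptron, the teacher is identifiable from about $1.25N$ examples, while approximate message passing (AMP) needs about $1.49N$ [2,3]. For richer architectures, such as parity machines, the gap is much wider.

Catania, Decelle and Seoane [4] coupled $y$ binary perceptrons ferromagnetically and trained them on the same examples. They found that the coupling helps simulated annealing, whose threshold appears to approach that of AMP. The hard phase itself remains. They asked what happens when the students see different examples, and whether coupling helps in other architectures and planted models.

Here we give each student different examples and arrange the students in a chain. The ferromagnetic coupling is then the exact prior of a teacher that drifts along the chain. We show that if the drift is slow and one end of the chain is pinned to the truth, the gap between efficient and Bayes-optimal prediction closes, whatever the architecture.

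Drifting rules have been studied through on-line update rules [5,6] and through worst-case error bounds [7]. Message passing has been applied to drifting signals and communities [8,9]. The closest rigorous work is on spatial coupling [10–14]. There one designs a banded system with a seed and shows that, when it is long, message passing reaches the optimal performance of the *uncoupled* model. Banded designs essentially correspond to one particular drift law, in which weights are renewed periodically at staggered times. We allow any stationary drift law and any length, and we compare with Bayesian inference on the chain itself.

The device of shifting a monotone profile comes from [12,13]. Proving optimality by matching two expressions for an entropy is in the spirit of the area theorem [15]. The new step is to apply the shift to the exact finite-$N$ entropy. This turns the success of an algorithm at one end of the chain into a lower bound for *all* algorithms at the other end.

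*Model –* The teacher at lesson $u\in\mathbb Z$ is $W^u=(w^u_1,\dots,w^u_N)$. Its $N$ coordinates follow independent copies of a stationary sequence $(w^u)_{u\in\mathbb Z}$. Student $u\in\{1,\dots,y\}$ receives $M_u=\lfloor a_uN\rfloor$ independent examples $(\xi,\sigma)$ labelled by $W^u$. Labels lie in a finite set. We assume $a_1\ge\dots\ge a_y>0$ and put $a_{y+1}=0$. All parameters are fixed as $N\to\infty$. We consider two families.

**Dense networks.** The weights $w^u\in\mathbb R^k$ are bounded or jointly Gaussian. The examples are

$$
\xi\sim\mathcal N(0,I_N),\qquad z=\frac1{\sqrt N}\sum_i\xi_iw_i^u,\qquad \sigma\sim P(\cdot\mid z),
$$

where $P$ is any measurable channel. We normalize $\mathbb E\,w^u(w^u)^{\mathsf T}=I_k$. The drift step $\theta\in(0,1/2)$ satisfies

$$
\mathbb E\,(w^1-w^0)(w^1-w^0)^{\mathsf T}\preceq\theta^2I_k .
$$

**Sparse models.** The weights lie in a finite alphabet, and $\mathbb P(w^1\neq w^0)\le p$. An input is a tuple $\xi=(i_1,\dots,i_k)$ of independent uniform indices. Its label is drawn from an arbitrary channel $P(\cdot\mid w^u_{i_1},\dots,w^u_{i_k})$. Noisy $k$-XOR and censored block models are examples.

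The students share all their data $\mathbb D$. They know the channel and the drift law. Unless stated otherwise they also know the past $\mathcal P_0$, where $\mathcal P_v=(W^u)_{u\le v}$.

The basic example is the *copycat chain*: $k=1$, $\sigma=\operatorname{sign}z$, and $\pm1$ weights that flip independently with probability $p$ at each step. Its posterior is

$$
\mathbb P(W^1,\dots,W^y\mid\mathbb D,\mathcal P_0)\propto\exp\Big(\gamma\sum_{u=1}^yW^{u-1}\!\cdot W^u\Big)\prod_{u,\mu}\Theta\big(\sigma_u^\mu\,W^u\!\cdot\xi_u^\mu\big),
$$

with $\gamma=\frac12\log\frac{1-p}{p}$. This is the zero-temperature model of [4] with nearest-neighbour coupling and separate Gaussian examples.

Performance is the expected logarithmic loss on a fresh example of teacher $W^u$, for $1\le u\le y+1$. Its minimum over all predictors is

$$
\ell_u(\mathbf a)=H(\sigma\mid\xi,\mathbb D,\mathcal P_0),\qquad \mathbf a=(a_1,\dots,a_y).
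$$

We write $\ell_u(a)$ when all $a_u$ equal $a$, and $\ell_*=\lim_N H(\sigma\mid\xi,W^u)$ for the label noise. The excess of a predictor over $\ell_u$ is its mean Kullback–Leibler divergence from the Bayes prediction. By Pinsker's inequality, a small excess implies a nearly optimal generalization error.

A loss $L$ is *efficiently achievable* if, for every $\delta>0$, some algorithm has asymptotic loss at most $L+\delta$ and uses $O(N^2)$ operations in the dense case or $O(N)$ in the sparse case. Evaluating a function that does not depend on $N$ counts as one operation. The constants may depend on $\delta$ and on the model, including $y$.

*Mean-field theory –* We describe the dense case here and the sparse case in Appendix C. For a $k\times k$ matrix $0\prec e\preceq I$, let $\omega\sim\mathcal N(0,I-e)$ and $z-\omega\sim\mathcal N(0,e)$ be independent. Let $\sigma\sim P(\cdot\mid z)$, and let $P_e(\sigma\mid\omega)$ be its law given $\omega$. Define

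$$
\mathcal H(e)=H(\sigma\mid\omega),\qquad \psi_e=\nabla_\omega\log P_e(\sigma\mid\omega),\qquad g(e)=\mathbb E\,\psi_e\psi_e^{\mathsf T}.
$$

The *noise sensitivity* of the channel is

$$
J(\eta)=\mathcal H(\eta I)-\ell_* .
$$

By martingale convergence, $J(\eta)\to0$ as $\eta\to0$ for every channel.

For positive semidefinite matrices $\mathbf s=(s_1,\dots,s_y)$, observe one trajectory through $Y_u=s_u^{1/2}w^u+Z_u$, with independent standard Gaussian $Z_u$. Let

$$
E_u(\mathbf s)=\mathbb E\operatorname{Cov}(w^u\mid Y_1,\dots,Y_y,\ w^{\le0}).
$$

Fix $\eta\in[2\theta,1)$. Starting from $\mathbf s^{-1}=0$, the state evolution is

$$
E^n_u=E_u(\mathbf s^{n-1}),\qquad e^n_u=\eta I+(1-\eta)E^n_u,\qquad s^n_u=a_u\,g(e_u^n). \tag{1}
$$

It describes an AMP algorithm that sets a random fraction $\eta$ of its weight estimates to zero. The iteration is monotone, and we write $E_u,e_u,s_u$ for its limits.

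*Results –* Throughout, put

$$
\varepsilon=3J(\eta)\quad\text{(dense)},\qquad\qquad \varepsilon=Cp^{1/9}\quad\text{(sparse)},
$$

where $C$ depends only on $k$ and the sizes of the two alphabets. With $\eta=2\theta$, both quantities vanish with the drift step. Neither depends on $y$, on $\mathbf a$, or on any other feature of the drift.

**Theorem 1.** *In either family, suppose that the past is known and that every student has $\lfloor aN\rfloor$ examples.*

*(i) For the next teacher $W^{y+1}$, there is an efficiently achievable loss*

$$
L\le\liminf_{N\to\infty}\ell_{y+1}(a)+\varepsilon .
$$

*In the dense case one can take $L=\mathcal H(e_{y+1})$.*

*(ii) For every student $v\le y$ and every $\lambda\in(0,1)$, the loss*

$$
\liminf_{N\to\infty}\ell_v\big((1-\lambda)a\big)+\varepsilon/\lambda
$$

*is efficiently achievable.*

*(iii) If the weights take finitely many values, the loss in (i) satisfies $L\le\ell_*+h/a+\varepsilon$, where $h=H(w^1\mid w^{\le0})$ is the entropy rate of the drift.*

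Part (i) solves the $N$-dimensional nonlinear prediction problem to within $\varepsilon$ at every horizon. It also shows that (1) gives the Bayes loss to that accuracy. Part (ii), with $\lambda=\sqrt\varepsilon$, says that every student nearly matches an exact Bayesian class that has slightly fewer examples. Part (iii) says that the counting bound on the loss, normally obtained by averaging over all teacher trajectories, is attained efficiently.

The proof bounds the quantity

$$
\mathcal I_N=\frac1N\,I(W^1;\mathbb D\mid\mathcal P_0)
$$

from both sides. It is the information that the data carry about the first drift step.

**Lemma 2.** *For every nonincreasing profile $\mathbf a$,*

$$
\mathcal I_N\le\sum_{u=1}^y(a_u-a_{u+1})\big[\ell_{u+1}(\mathbf a)-\ell_*\big]+o(1).
$$

*Proof.* Let $H_N(\mathbf a)$ be the entropy of all labels given the inputs and $\mathcal P_0$. Define the shift $(\tau\mathbf a)_u=a_{u+1}$. Given $\mathcal P_1$, the first lesson is independent of the others. By stationarity, the others form the model with profile $\tau\mathbf a$. Hence

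$$
H_N(\mathbf a)-H_N(\tau\mathbf a)=N\mathcal I_N+M_1\big(\ell_*+o(1)\big).
$$

We can also obtain $\mathbf a$ from $\tau\mathbf a$ by adding $M_u-M_{u+1}$ examples to each lesson $u$. Subadditivity of entropy gives

$$
H_N(\mathbf a)-H_N(\tau\mathbf a)\le\sum_u(M_u-M_{u+1})\,\ell_u(\tau\mathbf a).
$$

Finally, $\ell_u(\tau\mathbf a)$ is the Bayes loss for $W^{u+1}$ under the profile $\mathbf a$ when $W^1$ is also revealed. It is therefore at most $\ell_{u+1}(\mathbf a)$. ∎

**Proposition 3.** *For every nonincreasing profile $\mathbf a$, there are efficiently achievable losses $L_1,\dots,L_{y+1}$ for $W^1,\dots,W^{y+1}$ such that $L_1\le\ell_*+\varepsilon$ and*

$$
\liminf_{N\to\infty}\mathcal I_N\ge\sum_{u=1}^y(a_u-a_{u+1})\big[L_{u+1}-\ell_*\big]-a_1\varepsilon .
$$

*In the dense case $L_u=\mathcal H(e_u)$.*

The proof is in Appendices A–C. Message passing extracts some information about $W^1$, which bounds $\mathcal I_N$ from below. That information is at least a Riemann sum for the change of the loss along the chain. Slow drift makes the mesh of the sum small.

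*Proof of Theorem 1.* Lemma 2 and Proposition 3 give

$$
\limsup_{N\to\infty}\sum_{u=1}^y(a_u-a_{u+1})\big[L_{u+1}-\ell_{u+1}(\mathbf a)\big]\le a_1\varepsilon. \tag{2}
$$

Each bracket has nonnegative lower limit, because $L_{u+1}$ is achievable. For a constant profile only the term $u=y$ remains, which proves (i).

For (ii) with $v\ge2$, discard examples so that $a_u=a$ for $u<v$ and $a_u=(1-\lambda)a$ for $v\le u\le y$. The term $u=v-1$ of (2) has weight $\lambda a$, so $L_v\le\liminf\ell_v(\mathbf a)+\varepsilon/\lambda$. More data cannot increase the Bayes loss, so $\ell_v(\mathbf a)\le\ell_v((1-\lambda)a)$. For $v=1$, use $L_1\le\ell_*+\varepsilon$.

Part (iii) follows from Proposition 3 and $\mathcal I_N\le h$. ∎

As an illustration, take the parity machine $\sigma=\prod_{j\le k}\operatorname{sign}z_j$ with $k\ge3$. Let its binary weights flip independently with probability $p<1/16$. Here $g(I)=0$, so without the past the state evolution stays at chance level for every $a$. Now suppose $W^0$ is known. We have $\theta=2\sqrt p$, and $J(\eta)\le k\sqrt\eta$ by Appendix D and subadditivity. AMP is therefore within $6kp^{1/4}$ of the Bayes loss. Its loss is at most $k\,h_2(p)/a+6kp^{1/4}$, where $h_2$ is the binary entropy.

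For the copycat chain itself, knowledge of the past can be dropped. With $K_0,K_1$ the modified Bessel functions, let

$$
\mathcal M(x)=2\,\frac{K_0(x)^2+x\,[K_1(x)^2-K_0(x)^2]}{[K_0(x)+K_1(x)]^2}.
$$

**Theorem 4.** *Consider the copycat chain with $a=\alpha p$, so that $\alpha>0$ is the number of examples per weight flip. The equation*

$$
e=\mathcal M\!\left(\frac1{\alpha\,g(e)}\right) \tag{3}
$$

*has exactly one solution $e_*\in(0,1]$, and $e_*$ is continuous in $\alpha$. For every $\delta>0$ there is $p_0=p_0(\alpha,\delta)>0$ such that, for all $p<p_0$, all $y$, and all $v$ with $p^{-2}\le v\le y-p^{-2}$:*

*(a) student $v$ can efficiently achieve the loss $\mathcal H(e_*)+\delta$ with no knowledge of the past;*

*(b) $\liminf_N\ell_v(a)\ge\mathcal H(e_*)-\delta$, even when the past is known.*

*Discussion –* In these models, a macroscopic computational gap in prediction is a cost of acquiring the teacher. Once the teacher's past is known, following it through small steps is almost as easy computationally as it is statistically. This holds even at sample rates too low to keep the error small. If message passing loses track of the teacher, so does exact Bayesian inference.

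The results have definite limits. At a fixed drift step we bound the gap but do not show that it is zero, and exact recovery may still have a hard phase. We say nothing new about a static teacher learned from scratch. The dense proof uses Gaussian inputs, whereas [4] uses binary ones, although Lemma 2 does not depend on this choice. Finally, our algorithms pass messages. Whether the annealing of [4] does equally well on the chain is open.

## Appendix A: Derivation of the information bound for dense networks

### 1. The output channel

Let $0\prec e'\preceq e\preceq I$. We obtain $\omega$ at level $e'$ by adding an independent $\mathcal N(0,e-e')$ vector to $\omega$ at level $e$. Thus $P_e$ is a Gaussian convolution of $P_{e'}$, and $\psi_e=\mathbb E[\psi_{e'}\mid\omega,\sigma]$. It follows that $g(e)\preceq g(e')$.

Add the increment along a Brownian path. The predictive probabilities are martingales, and Itô's formula gives

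$$
\mathcal H(e)-\mathcal H(e')=\frac12\int_0^1\operatorname{tr}\big[(e-e')\,g(e'+t(e-e'))\big]dt\le\frac12\operatorname{tr}\big[(e-e')g(e')\big]. \tag{A1}
$$

Taking $e=\eta I$ and $e'=\eta'I$ in the equality, using monotonicity of $g$, and letting $\eta'\to0$ gives

$$
\tfrac12\,\eta\operatorname{tr}g(\eta I)\le J(\eta). \tag{A2}
$$

We also have $e\psi_e=\mathbb E[z-\omega\mid\omega,\sigma]$. Hence $\mathbb E[\psi_e\psi_e^{\mathsf T}\mid\omega]\preceq e^{-1}$, and $g$ is continuous by dominated convergence.

Discard labels of probability zero. The law of $z$ given $(\omega,\sigma)$ has relative entropy at most $-\log P_e(\sigma\mid\omega)\le C_e(1+|\omega|^2)$ with respect to $\mathcal N(\omega,e)$. This bounds the shift of its mean, so $\psi_e$ grows at most linearly in $\omega$.

### 2. The profile is monotone and has small steps

The matrix $E_u(\mathbf s)$ decreases when any $s_v$ increases. Since $g$ is nonincreasing, (1) is monotone in $n$ and converges.

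Suppose $s_1\succeq\dots\succeq s_y\succeq s_{y+1}=0$. Revealing $w^1$ and using stationarity gives

$$
E_{u+1}(\mathbf s)\succeq E_u(\tau\mathbf s)\succeq E_u(\mathbf s).
$$

Because $\mathbf a$ is nonincreasing, induction shows that every $\mathbf s^n$ is nonincreasing in $u$.

For a unit vector $x$, the number $(x^{\mathsf T}E_u(\mathbf s)x)^{1/2}\le1$ is the $L^2$ distance from $x\cdot w^u$ to a subspace that does not depend on $u$. It therefore changes by at most $\theta$ from $u$ to $u+1$. In the limit,

$$
E_0=0,\qquad 0\preceq E_{u+1}-E_u\preceq2\theta I\preceq\eta I . \tag{A3}
$$

We set $e_0=\eta I$.

### 3. Information about the first step

Let $\Psi(\mathbf s)=I(w^1,\dots,w^y;Y\mid w^{\le0})$. The chain rule and stationarity give

$$
I(w^1;Y\mid w^{\le0})=\Psi(\mathbf s)-\Psi(\tau\mathbf s).
$$

The I-MMSE identity states that $\nabla_{s_u}\Psi=\frac12E_u(\mathbf s)$ [16]. For nonincreasing $\mathbf s$, integrate it along the segment from $\tau\mathbf s$ to $\mathbf s$. The errors are smallest at the endpoint $\mathbf s$, so

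$$
I(w^1;Y\mid w^{\le0})\ge\frac12\sum_{u=1}^y\operatorname{tr}\big[(s_u-s_{u+1})E_u(\mathbf s)\big]=\frac12\sum_{u=1}^y\operatorname{tr}\big[s_u\big(E_u(\mathbf s)-E_{u-1}(\mathbf s)\big)\big].
$$

Appendix B shows that $\liminf\mathcal I_N$ is at least the left side at $\mathbf s=\mathbf s^n$, for every $n$. Let $n\to\infty$. Since $0\preceq e_u-e_{u-1}\preceq E_u-E_{u-1}$, we obtain

$$
\liminf_N\mathcal I_N\ge\frac12\sum_{u=1}^ya_u\operatorname{tr}\big[g(e_u)(e_u-e_{u-1})\big]. \tag{A4}
$$

By (A1) and (A3),

$$
\mathcal H(e_u)-\mathcal H(e_{u-1})\le\frac12\operatorname{tr}\big[g(e_u)(e_u-e_{u-1})\big]+\frac\eta2\operatorname{tr}\big[g(e_{u-1})-g(e_u)\big].
$$

The last terms are nonnegative, and by (A2) they telescope to at most $J(\eta)$. Multiply by $a_u\le a_1$, sum by parts, and use (A4):

$$
\liminf_N\mathcal I_N\ge\sum_{u=1}^y(a_u-a_{u+1})\big[\mathcal H(e_u)-\mathcal H(\eta I)\big]-a_1J(\eta).
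$$

Now $\mathcal H(\eta I)=\ell_*+J(\eta)$. Also $\mathcal H(e_{u+1})-\mathcal H(e_u)\le J(\eta)$ for every $u\ge0$, by (A1)–(A3). This gives both inequalities of Proposition 3, with $L_u=\mathcal H(e_u)$ and $\varepsilon=3J(\eta)$.

## Appendix B: Approximate Message Passing

Let $A_u$ be the matrix of inputs of lesson $u$, divided by $\sqrt N$. Let $b_1,\dots,b_N$ be independent Bernoulli$(1-\eta)$ variables. Starting from $h^{-1}=0$ and $\psi^{-1}=0$, iterate the following arrays with $k$ columns:

$$
\begin{aligned}
m^n_{u,i}&=b_i\,\langle w^u\rangle^{n-1}_i, &\qquad \omega_u^n&=A_um_u^n-(1-\eta)\,\psi_u^{n-1}E_u^n,\\
\psi_u^n&=\psi_{e^n_u}(\omega^n_u,\sigma_u), & h_u^n&=A_u^{\mathsf T}\psi_u^n+m_u^ns_u^n .
\end{aligned}
$$

Here $\langle\cdot\rangle_i^{n}$ is the law of one trajectory given the past $w_i^{\le0}$, reweighted by

$$
\exp\sum_{v=1}^y\Big(h^n_{v,i}\cdot w^v-\tfrac12\,w^v\cdot s_v^nw^v\Big).
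$$

For $u=y+1$, only $m_u^n$ is computed.

The analysis is the standard Gaussian conditioning argument [17,18], in the form given in [19]. We include it because the channel is only measurable and covariances may be singular.

A vector is *represented* by a square-integrable variable $V$ if it lies within $o_{\mathbb P}(\sqrt N)$ of an array of independent copies of $V$. These copies are taken jointly with all variables previously introduced on the same index set. Representation is preserved by coordinatewise maps that are continuous with linear growth in the iterates and measurable in exactly known side variables.

**Product rule.** *Let $A$ be $\lfloor aN\rfloor\times N$ with independent $\mathcal N(0,1/N)$ entries. Apply $A$ and $A^{\mathsf T}$ finitely many times, in any order, to vectors represented by variables $V$ and $U$ respectively. Assume each is a function of previously introduced variables. The products are then represented by*

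$$
G(V)+\widehat U\qquad\text{and}\qquad G'(U)+a\widehat V .
$$

*Here $G$ and $G'$ are centred Gaussian families with covariances $\mathbb E\,V_1V_2$ and $a\,\mathbb E\,U_1U_2$. They are independent of the initial variables and of the families of other matrices. The variable $\widehat U$ is the combination of earlier $U$'s for which $G'(\widehat U)$ is the projection of $V$ on the span of the earlier $G'(U)$'s. The variable $\widehat V$ is defined symmetrically.*

*Proof.* Since $\|A\|=O_{\mathbb P}(1)$, we may replace each vector by its array of independent copies. We may also omit products whose variable is a linear combination of earlier ones. All Gram matrices then have invertible limits.

Consider a new product $Av$. Given the earlier products, $A$ is a fresh Gaussian matrix on the orthogonal complements of the earlier vectors. So $Av$ is a sum of three terms: a combination of earlier products by $A$, a fresh Gaussian vector, and a vector in the span of those to which $A^{\mathsf T}$ was applied. The Gaussian parts of the first two define $G(V)$.

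Up to $o_{\mathbb P}(\sqrt N)$, the difference between $Av$ and the claimed array therefore lies in that span. For each earlier $U$, the law of large numbers gives its normalized inner product with the difference as

$$
\mathbb E\big[V(G'(U)+a\widehat V)\big]-a\,\mathbb E\big[U(G(V)+\widehat U)\big].
$$

This is zero by the definitions of the projections. The argument for $A^{\mathsf T}$ is the same. ∎

Apply the rule first to $z=A_uW^u$. The empirical covariance of $W^u$ tends to $I$. By $L^1$ continuity, the true and ideal labels can be coupled to differ in only $o_{\mathbb P}(N)$ places.

Suppose inductively that $h_u^{n-1}$ is represented by $s_u^{n-1}w^u+(s_u^{n-1})^{1/2}Z_u$. Then $m_u^n$ is represented by a masked posterior mean $m$, with

$$
\mathbb E\,mm^{\mathsf T}=\mathbb E\,m(w^u)^{\mathsf T}=I-e^n_u,\qquad \mathbb E\,\partial m/\partial h_u=(1-\eta)E_u^n .
$$

By Gaussian integration by parts, the subtraction in $\omega^n_u$ removes $\widehat U$. So $(z,\omega_u^n)$ has the law used to define $\mathcal H(e_u^n)$.

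Next, $\mathbb E\,\psi\omega^{\mathsf T}=0$ and $\mathbb E\,\psi(z-\omega)^{\mathsf T}=g(e_u^n)e_u^n$. Hence $a_u\widehat V=s_u^n(w^u-m)$, and $h^n_u$ is represented by $s_u^nw^u+(s_u^n)^{1/2}Z_u'$, with $Z'_u$ standard Gaussian and independent across lessons. This completes the induction. It has two consequences.

*Loss.* On a fresh input $\xi$, predict with $P_{e_u^n}(\cdot\mid (m_u^n)^{\mathsf T}\xi/\sqrt N)$. Mix in an arbitrarily small uniform component to keep the loss bounded. The limiting loss is then arbitrarily close to $\mathcal H(e_u^n)$. Letting $n\to\infty$ shows that $\mathcal H(e_u)$ is efficiently achievable.

*Information.* The coordinates of $W^1$ are independent given $\mathcal P_0$. Superadditivity and data processing give, for a uniformly chosen $i$,

$$
\mathcal I_N\ge I\big(w_i^1;\,h^n_{1,i},\dots,h^n_{y,i}\mid w_i^{\le0}\big).
$$

The fields converge in probability to their ideal versions, which are equivalent to $Y$ at $\mathbf s=\mathbf s^n$. Lower semicontinuity of relative entropy gives $\liminf\mathcal I_N\ge I(w^1;Y\mid w^{\le0})$, as used in Appendix A.

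## Appendix C: Sparse models

Constants in this appendix depend only on $k$ and the alphabet sizes. We may assume that $p$ is small. Put $\eta=p^{1/8}$. Replace each training label by a uniform one with probability $\eta$, and run $n$ rounds of belief propagation on whole trajectories.

The depth-$n$ neighbourhood of a coordinate converges in total variation to a tree. In this tree, a coordinate occupies position $j$ in Poisson$(a_u)$ further examples of lesson $u$, independently over $u$ and $j$.

Let $Q_u^n$ be the channel from $w^u$ at the root to all observations up to depth $n$, including the pasts. We identify it with the law of the posterior probability vector. By martingale convergence, $Q_u^n\to Q_u$. The channel $Q_0$ is noiseless.

For probability vectors $\pi_1,\dots,\pi_k$, let $F_\eta(\pi_1,\dots,\pi_k)$ be the entropy of a noisy label whose arguments are drawn independently from them. Let $F_0$ be the same entropy for the original channel. Then

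$$
|F_\eta-F_0|\le C\eta\log(1/\eta),
$$

and the derivatives of $F_\eta$ up to order four are bounded by $C\eta^{-3}$.

Write $\mathcal H_j(Q;Q')$ for the mean of $F_\eta$ when $\pi_j\sim Q$ and the other vectors have law $Q'$, all independently. Put $\mathcal H(Q)=\mathcal H_j(Q;Q)$. The $k$ neighbourhoods of a fresh example are asymptotically independent. So the mean $L_u$ of $F_0$ under $Q_u^{\otimes k}$ is efficiently achievable.

*Monotonicity.* We claim that $Q^n_{u+1}$ is a garbling of $Q_u^n$. For $n=0$ this follows by revealing $w^1$ and shifting.

Assume it for $n$. At depth $n+1$, the root sees examples of lesson $u$ at rate $a_u$, with neighbours observed through $Q_u^n$. Call these observations *fine*. After revealing $w^1$ and shifting, it sees examples of lesson $u$ at rate $a_{u+1}$, with neighbours observed through $Q^n_{u+1}$. Call these *coarse*. The coarse observations can be produced from the fine ones by deleting and garbling each example independently. This proves the claim for $n+1$.

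*Information.* As in Appendices A and B, $\liminf\mathcal I_N$ is at least the information that the fine observations add to the coarse ones about the root's trajectory, given its past.

Different examples are independent given that trajectory. The added information is therefore at least the sum, over examples, of the gain from refining that example last. By the Mecke formula for Poisson processes, the remaining examples and the past then observe $w^u$ through $Q_u^{n+1}$.

An example in position $j$ contributes $\mathcal H_j(Q;Q')-\mathcal H_j(Q_0;Q')$ when the root is observed through $Q$ and its neighbours through $Q'$. Subtract coarse from fine contributions, sum by parts, and let $n\to\infty$:

$$
\liminf_N\mathcal I_N\ge\sum_{u=1}^ya_u\sum_{j=1}^k\big[\mathcal H_j(Q_u;Q_u)-\mathcal H_j(Q_{u-1};Q_u)\big]. \tag{C1}
$$

*The Riemann sum.* By monotonicity, we can couple $\pi\sim Q_u$ and $\pi'\sim Q_{u-1}$ so that $\mathbb E[\pi'\mid\pi]=\pi$. Then $\Delta_u=\mathbb E|\pi'-\pi|^2$ is the increase, from $u-1$ to $u$, of the mean squared error on the indicator vector of the weight. Thus $\sum_u\Delta_u\le1$. The argument for (A3) gives $\Delta_u\le2\sqrt{2p}$.

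First-order terms vanish under this coupling. By Taylor's formula, changing one argument from $Q_u$ to $Q_{u-1}$ changes the mean of $F_\eta$ by at most $C\eta^{-3}\Delta_u$. A mixed difference in two arguments is at most $C\eta^{-3}\Delta_u^2$.

The inner sum in (C1) is therefore within $C\eta^{-3}\Delta_u^2$ of $\mathcal H(Q_u)-\mathcal H(Q_{u-1})$. These errors add up to at most $C\eta^{-3}\sqrt p$. The same quantity bounds each $\mathcal H(Q_{u+1})-\mathcal H(Q_u)$.

Summing by parts and replacing $F_\eta$ by $F_0$ gives both inequalities of Proposition 3, with error

$$
C\big(\eta\log(1/\eta)+\eta^{-3}\sqrt p\big)\le C'p^{1/9}.
$$

## Appendix D: The copycat chain without a known past

### 1. The sign channel

Let $\Phi$ be the standard normal distribution function, and let $\Lambda(t)=\int_0^1\exp(-tx^2)\,dx/(1+x^2)$. Differentiation verifies Craig's identity

$$
\Phi(r)\Phi(-r)=\pi^{-1}\exp(-r^2/2)\,\Lambda(r^2/2).
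$$

Substituting it in the definition of $g$ gives, with $Z$ standard Gaussian,

$$
g(e)=\frac{c(1-e)}{\sqrt e},\qquad c(q)=\frac12\,\mathbb E\,\frac1{\Lambda(qZ^2/2)} .
$$

The ratio $-\Lambda'/\Lambda$ is the mean of $x^2$ under a decreasing density on $[0,1]$, so it is at most $1/3$. Gaussian integration by parts then gives $0\le c'\le(c+2qc')/6$. Hence $c'\le c/4$, and

$$
0\le-\frac{g'(e)}{g(e)}\le\frac1{2e}+\frac14 . \tag{D1}
$$

Since $c(0)=2/\pi$, we also have $c<1$ on $[0,1]$. By (A1), $J(\eta)\le\sqrt\eta$.

### 2. The telegraph signal

Observe a stationary $\pm1$ process with flip rate one in white noise, at signal-to-noise ratio $S=1/x$. Wonham's formula for its causal mean squared error is $f=2K_0/(K_0+K_1)$. Its information rate is $Sf/2$, and its two-sided error is $d(Sf)/dS$ [16,20].

Put $D=(K_0+K_1)^2$ and $R=K_0^2+x(K_1^2-K_0^2)$. The identities $K_0'=-K_1$ and $K_1'=-K_0-K_1/x$ give

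$$
\frac{d(Sf)}{dS}=\frac{2R}{D}=\mathcal M(x),\qquad R'=-D,\qquad-\frac{xD'}{D}=2x+2-f .
$$

Thus $\mathcal M$ is nondecreasing, and $\mathcal M(x)\sim2x$ as $x\to0$. Since $\mathcal M\le f\le1$,

$$
\frac{x\mathcal M'}{\mathcal M}=2-f-2x\Big(\frac1{\mathcal M}-1\Big)\le2-\mathcal M . \tag{D2}
$$

Now consider the bi-infinite discrete chain observed at signal-to-noise ratio $pS$ per site. Its error tends to $\mathcal M(1/S)$ as $p\to0$, for the following reason. The chain is the telegraph process sampled at spacing $p(1+o(1))$, and its piecewise constant interpolation converges to that process in $L^2$ per unit time. Interpolating linearly between the two signals and integrating by parts shows that their information rates differ by at most $S$ times that $L^2$ distance. The rates are concave in $S$ and their limit is differentiable. So their derivatives, which are half the errors, converge too.

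### 3. Uniqueness

For $\eta\in[0,1)$, define the nondecreasing map

$$
T_\eta(E)=\mathcal M\!\left(\frac1{\alpha\,g(\eta+(1-\eta)E)}\right).
$$

At a fixed point $E>0$, (D1) and (D2) give

$$
T_\eta'(E)\le(2-E)\Big(\frac12+\frac E4\Big)=1-\frac{E^2}4<1 .
$$

Moreover $T_\eta(E)>E$ for small $E>0$, and $T_\eta(1)<1$. There is therefore exactly one positive fixed point $E_{(\eta)}$. It is continuous in $(\alpha,\eta)$ by the implicit function theorem. For $\eta=0$ it is the solution $e_*$ of (3).

### 4. Proof of Theorem 4

Fix $\eta>0$ and let $p\to0$, so that eventually $\eta\ge2\theta=4\sqrt p$.

The one-sided log-likelihood ratios of the chain propagate by adding a local field and applying the map

$$
r\mapsto\log\frac{p+(1-p)\exp(r)}{1-p+p\exp(r)} .
$$

This map is bounded by $\log(1/p)$ in absolute value and is a $(1-2p)$-contraction. Hence observations farther than $d=p^{-3/2}$ from site $u$, including a known past, change its error by $o(1)$ uniformly.

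Let $(E_u)$ be the limit of (1), run with or without conditioning on the past. In both cases it is a fixed point of (1). Suppose $x_-\le E_{u'}\le x_+$ at all sites $u'$ within distance $d$ of $u$, and that these sites lie in $\{1,\dots,y\}$. Monotonicity and part 2 give

$$
T_\eta(x_-)-o(1)\le E_u\le T_\eta(x_+)+o(1).
$$

Iterate this from $x_-=0$ and $x_+=1$. For each fixed $n$, at distance more than $nd$ from both ends,

$$
T_\eta^n(0)-o(1)\le E_u\le T^n_\eta(1)+o(1).
$$

Both bounds converge to $E_{(\eta)}$ as $n\to\infty$. So $E_v\to E_{(\eta)}$, uniformly over $p^{-2}\le v\le y-p^{-2}$.

Appendix B applies unchanged without the past. The loss $\mathcal H(\eta+(1-\eta)E_{(\eta)})+o(1)$ is therefore efficiently achievable without it. Taking $\eta$ small proves (a).

For (b), use the proof of Theorem 1(ii) at rate $a/(1-\lambda)$. The state evolution is monotone in the profile, so restoring the discarded examples can only lower its loss. Hence

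$$
\liminf_N\ell_v(a)\ge\mathcal H\big(\eta+(1-\eta)E'_{(\eta)}\big)-\frac{3J(\eta)}{\lambda}-o(1),
$$

where $E'_{(\eta)}$ is the fixed point at $\alpha/(1-\lambda)$. Choose first $\lambda$, then $\eta$, and then $p_0$ small. This proves (b). ∎
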